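# Insensitivity Analysis of Dynamic Auto Scaling with Legacy Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Auto Scaling Algorithm (DASA) keeps $n_0$ legacy servers on and adds virtual instances, up to $N$ servers in total, when jobs wait. Its analysis assumes exponential service times, although simulations suggest that only the mean matters. We prove a version of this observation that is uniform over all service time distributions with a given finite mean. Arrivals are Poisson, setups are exponential, and the system holds at most $K$ jobs. Let $\rho$ and $\beta\ge\rho$ be the mean numbers of arrivals during a service time and a setup time. Suppose that $K-\rho$ is at least a fixed fraction of $\beta$, that $n_0<\rho<N$, and that $\Gamma=\min\{(\rho-n_0)^2/\rho,(N-\rho)^2/\beta\}$ exceeds a large multiple of $\log\beta$. Then the stationary queue length is within $e^{-c\Gamma}$ in total variation of an explicit law that depends on $\beta$ alone. Closed-form approximations of delay and operation cost follow. Without legacy servers and capacity limits, the law is exact. In contrast, insensitivity fails in large systems whose load is within a fixed multiple of $\sqrt\rho$ of the legacy capacity.

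## 1 Introduction

A virtualized core network can follow its traffic by starting and stopping Virtualized Network Function (VNF) instances. A new instance needs a setup time, during which it costs money and serves nothing. The operator also owns legacy equipment that stays on. Ren, Phung-Duc and Chen [1] included both features in DASA. They modeled it as an $M/M/N/K$/setup queue and gave a recursion for the mean waiting time $W_q$ and the mean VNF cost $S$.

Such a model is useful only if its predictions survive the service times met in practice. The authors of [1] point out that they have no empirical support for the exponential distribution. They report from simulations that their curves also fit deterministic, normal, uniform, Erlang and Gamma service times. This is unexpected for a First-Come-First-Served (FCFS) system. In the ordinary $M/G/N$ queue, even two moments of the service time do not determine the delay approximately [2].

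In this paper, we show that auto scaling itself produces insensitivity. Let $\lambda$ be the arrival rate, $1/\mu$ the mean service time and $1/\alpha\ge1/\mu$ the mean setup time. Let $\lambda$, $n_0$, $N$ and $K$ grow in fixed proportions, with $n_0<\lambda/\mu<N$. This is the range in which [1] observed a *descent phase* of the delay. We prove that

$$W_q\sim\sqrt{\frac{2}{\pi\alpha\lambda}},\qquad S-\Big(\frac\lambda\mu-n_0\Big)\sim\sqrt{\frac{2\lambda}{\pi\alpha}}.$$

Moreover, replacing the service time distribution by *any* other with the same mean changes $W_q$, $S$ and the queue length distribution by an amount exponentially small in $\lambda$. The distribution may have atoms or infinite variance, and it may depend on $\lambda$. Almost every job waits in this regime, so the conclusion is not a consequence of vanishing congestion. We also prove that insensitivity fails near $\lambda/\mu=n_0$.

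Sections 2 and 3 give the background and the related work. Section 4 lists the challenges and our contributions. Section 5 states and proves the main theorem. Section 6 studies the impacts of the parameters, and Section 7 concludes.

## 2 Background

### 2.1 DASA

The legacy equipment counts as $n_0$ servers. There are $k$ further VNF instances, so $N=n_0+k$. Each waiting job keeps one instance in setup, as long as instances are available. A server that finishes a job takes the first waiting job, and a setup that is no longer needed is cancelled.

When a job finishes and nobody waits, one running instance, if there is any, is stopped. If the finished job was on legacy equipment, the job of the stopped instance moves there without loss of work. This convention is implicit in the Markov chain of [1].

### 2.2 Insensitivity

A queue is *insensitive* if its stationary occupancy depends on the service time distribution only through the mean. The classical theory links exact insensitivity to partial balance [3]–[5]. It does not apply to the full DASA model, which is not exactly insensitive (Section 6.3).

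## 3 Related Work

For exponential service times, Gandhi, Harchol-Balter and Adan [6] analyzed server farms with setups and found a product form for infinitely many servers. Carlsson and Eager [7] obtained a product form when the number of simultaneous setups is limited. Finite farms were solved algorithmically in [8], [9], and a permanently active block appears in [1], [10]. Williams, Wang and Harchol-Balter [11] determined the mean delay up to constants for exponential service and long deterministic setups. They note that the algorithms for exponential setups do not show how the delay scales.

Less is known for general service times. Gandhi and Harchol-Balter [12] gave an approximate decomposition when only one server may be in setup. Hong and Scully [13] bounded the suboptimality of Gittins scheduling with setups. Mukherjee et al. [14] studied a distributed auto-scaling scheme whose fluid fixed point is insensitive among phase-type distributions. Their limit does not describe a queue of order $\sqrt\lambda$. For queues without setups, the delay bounds in [15], [16] depend on moments of the service time beyond the first.

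The closest results to ours are the product forms in [6], [7]. Our Theorem 2 extends them to general service times. We have not found it stated, although it could also be approached by checking partial balance in those models. Our main contribution is Theorem 1, which treats the system with legacy capacity, finitely many instances and blocking.

The proof borrows several ideas. Comparing a path with its time reversal is standard in the study of entropy production [17], and controlling a Dirichlet form by entropy goes back at least to [18]. Lemma 3(a) uses an exponentially tilted form of Reed's equation for many-server queues [19]. We apply it in the spirit of Garsia's proof of the maximal ergodic theorem [20].

## 4 Challenges and Contributions

- **No uniform mixing time.** A distribution with a given mean can contain arbitrarily long time scales. Thus, rare visits to the capacity limits do not obviously have a small effect. We prove a stationary inequality that bounds their effect and does not involve the service time distribution (Lemma 2).

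- **Feedback between the limits.** Blocking removes work, instances are then stopped, and the resulting shortage may cause more blocking. Running out of instances also lengthens the queue. We show that both loops contract under the hypotheses of Theorem 1.

- **The cost-performance tradeoff.** Without legacy servers and capacity limits, we solve every rule in which the number of setups is a function of the queue length and is positive whenever a job waits (Theorem 2). Within this class, DASA is asymptotically a factor $4/\pi$ from the best product of delay and setup cost (Corollary 4).

- **The limits of insensitivity.** We show that it fails when $\lambda/\mu-n_0$ is of order $\sqrt{\lambda/\mu}$ (Theorem 5). For fixed $\alpha/\mu$, the margin that Theorem 1 requires above $n_0$ is therefore necessary up to a factor $\sqrt{\log\lambda}$.

## 5 Insensitivity of DASA

### 5.1 System Model

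Jobs arrive according to a Poisson process and are served FCFS. Service times are independent, with an arbitrary distribution $G$ on $(0,\infty)$ of mean $1/\mu$. We write $\bar G=1-G$. Setup times are independent and exponential with rate $\alpha$. We assume $0\le n_0\le N\le K<\infty$ and $N\ge1$.

**Table 1: List of Notations**

| Symbol | Meaning |
|---|---|
| $\rho=\lambda/\mu$ | offered load |
| $\beta=\lambda/\alpha$, $\varepsilon=1/\beta$ | mean number of arrivals per setup time, and its inverse |
| $B$, $Q$ | numbers of jobs in service and waiting |
| $X=B+Q$ | number of jobs in the system |
| $\nu(i,q)$ | stationary probability that $(B,Q)=(i,q)$ |
| $P_b=\mathrm P(X=K)$ | blocking probability |
| $P_N=\mathrm P(X>N)$ | probability that jobs outnumber all servers |

In all proofs we choose the time unit so that $\lambda=1$. The mean service time is then $\rho$, and setups finish at total rate

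$$\theta(i,q)=\varepsilon\min(q,N-i).$$

We have $Q=0$ whenever $B<n_0$. There are five kinds of events in state $(i,q)$.

| Event | New state | Occurs |
|---|---|---|
| direct entry | $(i+1,0)$ | at rate 1, if $i<n_0$ |
| queued arrival | $(i,q+1)$ | at rate 1, if $i\ge n_0$ and $i+q<K$ |
| setup | $(i+1,q-1)$ | at rate $\theta(i,q)$ |
| handover | $(i,q-1)$ | when a service ends, if $q\ge1$ |
| release | $(i-1,0)$ | when a service ends, if $q=0$ |

The first three are called *clock events*. For exponential $G$, this is the chain of [1].

A *cycle* runs from an arrival that finds the system empty to the next such arrival. Its length $T$ has finite mean. To see this, let $\sigma\sim G$ and choose $x$ with $G(x)>0$ and $\mathrm E(\sigma-x)^+\le1/2$. On time average, the mean number of services with residual time above $x$ is at most $1/2$. When there is none, the system empties within a fixed time with probability bounded below. Hence the long-run fraction of empty time, which is $1/\mathrm ET$, is positive. Unless a cycle is specified, probabilities refer to the stationary version of this regenerative process.

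We also use the *unconstrained system*. It has $n_0=0$, $N=K=\infty$ and $\theta(i,q)=\varepsilon s_q$. Here $s_q$ is the number of instances in setup, with $s_0=0$ and $1\le s_q<\infty$ for $q\ge1$. DASA corresponds to $s_q=q$.

### 5.2 Cost Function

The cost function in [1] is a weighted sum of

$$W_q=\frac{\mathrm EQ}{\lambda(1-P_b)},\qquad S=\mathrm E(B-n_0)^++\mathrm E\min(Q,N-B).$$

Define

$$\omega(q)=\prod_{l=1}^q\frac1{1+\varepsilon l},\qquad g(q)=\frac{\omega(q)}{\sum_{l\ge0}\omega(l)},\qquad \ell(\beta)=\sum_{q\ge0}q\,g(q).$$

Since $\varepsilon q\,g(q)=g(q-1)-g(q)$, we have $\ell(\beta)=\beta g(0)$. Also $\omega(q)\le2^{-q^2/(2\beta)}$ for $q\le\beta$, and every later factor is at most $1/2$. As $\beta\to\infty$, we have $\omega(\lfloor x\sqrt\beta\rfloor)\to e^{-x^2/2}$. By dominated convergence, $g$ scaled by $\sqrt\beta$ tends to the half-normal law, and

$$\ell(\beta)\sim\sqrt{2\beta/\pi}.\tag{1}$$

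**Theorem 1.** *For each $\delta\in(0,1]$ there are constants $C,c>0$, depending only on $\delta$, with the following property. Suppose that*

$$2\le\rho\le\beta,\qquad N>\rho,\qquad K\ge\rho+\delta\beta,\tag{2}$$

*that $n_0<\rho$, and that*

$$\Gamma:=\min\Big\{\frac{(\rho-n_0)^2}{\rho},\frac{(N-\rho)^2}{\beta}\Big\}\ge C\log\beta .$$

*Then, for every distribution $G$ with mean $1/\mu$,*

$$d_{TV}(\mathrm{Law}(Q),g)+P_b+P_N+\mathrm P(X\le n_0)\le e^{-c\Gamma},\tag{3}$$

$$|\lambda W_q-\ell(\beta)|+|S-(\rho-n_0)-\ell(\beta)|\le Ke^{-c\Gamma}.\tag{4}$$

Section 5.3 bounds the deviation from the balance equations of $g$ by the three probabilities in (3). Section 5.4 provides the estimates needed for those probabilities, and Section 5.5 completes the proof.

### 5.3 Derivation by Time Reversal

We group services into *sessions*. A direct entry or a setup opens a session. A handover continues the session whose service has just ended, and a release closes it. Thus $B$ is the number of open sessions.

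Put $h_i(q)=\varepsilon\min(q,N-i+1)$ in the finite system and $h_i(q)=\varepsilon s_q$ in the unconstrained system. In both cases, $h_{i+1}(q)=\theta(i,q)$. Choose any numbers $r(i,q)>0$ with $r(i,0)=1$. We define an auxiliary *backward system*, whose state consists of $(i,q)$ and the residual service times of $i$ sessions.

- A clock rings at rate $r(i,q)$. If $q\ge1$, then $q$ decreases by one. If $q=0$, a session opens with a fresh service time from $G$.

- Suppose a service ends in state $(i,q)$. Let $h=h_i(q+1)$, and let $\chi=1/2$ if $i+q\le n_0$ and $\chi=1$ otherwise.
  - With probability $\chi/(1+h)$, the session continues with a fresh service time and the state becomes $(i,q+1)$.
  - With probability $\chi h/(1+h)$, it closes and the state becomes $(i-1,q+1)$.
  - With probability $1-\chi$, it closes and the state becomes $(i-1,q)$.

The backward system is killed if it leaves the state space of the original system. Its five moves reverse, in order, a queued arrival, a release, a handover, a setup and a direct entry.

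Let a cycle start at time 0, and let $t<T$. Read from $t$ down to 0, its history is a path of the backward system. The initial residual times of this path are the ages of the services in progress at $t$. The path ends at its first jump into $(0,0)$.

Let $F_t$ be the product of the rates of the clock events in $[0,t]$, multiplied by $\exp(-\int_0^t\text{total clock rate})$. Let $F_t^*$ be the same quantity for the backward path, multiplied also by the probabilities of its choices at service ends. Neither expression contains $G$.

**Lemma 1.** *For every state $(i,q)$,*

$$\mathrm E\int_0^T\frac{F_t^*}{F_t}\,\mathbf 1\{B(t)=i,Q(t)=q\}\,dt\le\frac{\rho^i}{i!}.\tag{5}$$

*Equality holds in the unconstrained system.*

*Proof.* Fix the *type* of a history, meaning the ordered list of its events together with their sessions. There are countably many types. Let the clock events occur at $0=u_1<\dots<u_n$. On histories of this type, the product of the cycle law and $dt$ is

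$$F_t\;dt\,du_2\cdots du_n\prod_{\text{finished services}}G(d\sigma)\prod_{\text{services in progress}}\bar G(\text{age}),$$

restricted to the set where the events occur in the prescribed order. Ties form a Lebesgue-null set, even if $G$ has atoms.

Let $c_l$ be the total length of the finished services in the session opened at $u_l$. Put $c_l=0$ if the event at $u_l$ is a queued arrival. Set

$$v_l=t-u_l-c_l,\qquad l=1,\dots,n.$$

For fixed service times, the map $(t,u_2,\dots,u_n)\mapsto(v_1,\dots,v_n)$ is affine with determinant $\pm1$.

For a session still open at $t$, the variable $v_l$ is its initial backward residual time. Every other $v_l$ is the time of a backward clock event. The finished services are exactly the fresh services of the backward path. Given its initial state, the backward path therefore has law $F_t^*\prod dv_l\prod G(d\sigma)$ on this type, where the first product is over its clock events. The order constraints are the same in both descriptions.

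Different histories have different reversals. Summing over types, the left side of (5) equals

$$\int_{0<x_1<\dots<x_i}\psi(q,x)\prod_{l=1}^i\bar G(x_l)\,dx .$$

Here $\psi(q,x)$ is the probability that the backward system, started with queue $q$ and residual times $x$, jumps into $(0,0)$ along the reversal of a history. Since $\psi\le1$ and $\int_0^\infty\bar G=\rho$, inequality (5) follows.

In the unconstrained system, every backward move reverses a possible event. It remains to show that the backward system empties almost surely. At each service end, a session closes with probability at least $\varepsilon/(1+\varepsilon)$. Sessions open at a subset of the points of a unit Poisson process. They are therefore dominated by an $M/G/\infty$ queue whose holding times are geometric sums of service times. These have finite mean, so eventually no session is open. Then $q$ falls to zero before another session can open. Hence $\psi=1$ almost everywhere. ∎

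**Theorem 2.** *In the unconstrained system, for every $G$ with mean $1/\mu$,*

$$\nu(i,q)=e^{-\rho}\frac{\rho^i}{i!}\,g_s(q),\qquad g_s(q)=g_s(0)\prod_{l=1}^q\frac1{1+\varepsilon s_l},$$

*where $g_s(0)$ makes $g_s$ a probability distribution. In particular, $g_s=g$ for DASA.*

*Proof.* Take $r(i,q)=1+\varepsilon s_q$. The total clock rates of the two systems then agree. An arrival that raises the queue to $q$ multiplies $F^*/F$ by $1+\varepsilon s_q$. A setup or handover that lowers it from $q$ divides $F^*/F$ by the same number. A release has no effect. Thus

$$F_t^*/F_t=\prod_{l=1}^{Q(t)}(1+\varepsilon s_l).$$

By Lemma 1, the mean time per cycle in state $(i,q)$ is $(\rho^i/i!)\prod_{l\le q}(1+\varepsilon s_l)^{-1}$. These numbers have a finite sum, and normalizing gives the result. ∎

We return to the finite system. Set $\nu=0$ outside its state space, and define

$$\xi_{i,q}=\sqrt{(1+h_i(q))\nu(i,q)}-\sqrt{\nu(i,q-1)},\qquad D=\sum_{i=n_0}^N\sum_{q\ge1}\xi_{i,q}^2,$$

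$$R=\mathrm E\Big[(X-N)^+\,\theta(B,Q)\log\Big(1+\frac{\varepsilon}{1+\theta(B,Q)}\Big)\Big].$$

**Lemma 2.** *For every $G$,*

$$D+R\le\varepsilon P_N+2P_b+\mathrm P(X\le n_0).\tag{6}$$

*Proof.* A cycle ends with an independent idle period of mean 1, during which $F^*/F$ is constant. By (5) for the state $(0,0)$, this constant has expectation at most 1. Jensen's inequality gives $\mathrm E\log(F/F^*)\ge0$ for a whole cycle.

The function $\Psi(i,q)=\sum_{l=1}^q\log(1+h_i(l))$ vanishes at $(0,0)$, so its increments over a cycle sum to zero. The events change $\log(F/F^*)+\Psi$ as follows.

| Event | Increment |
|---|---|
| queued arrival into $(i,q)$ | $\log\big((1+h_i(q))/r(i,q)\big)$ |
| setup out of $(i,q)$ | $\Psi(i+1,q)-\Psi(i,q)$ |
| direct entry, or handover into $(n_0,0)$ | $\log2$ |
| other handover, or release | $0$ |

The second increment equals $-(i+q-N)^+\log\big(1+\varepsilon/(1+\theta(i,q))\big)$. Between events, the rate of change is

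$$r(i,q)-\mathbf 1\{i+q<K\}-\theta(i,q)=\big[r(i,q)-1-h_i(q)\big]+\varepsilon\mathbf 1\{i+q>N\}+\mathbf 1\{i+q=K\}.$$

Direct entries occur at rate $\mathrm P(X<n_0)$. A handover into $(n_0,0)$ takes $X$ from $n_0+1$ to $n_0$, so by level crossing its rate is at most $\mathrm P(X=n_0)$.

All increments are bounded, and a cycle has finite mean length and a finite mean number of events. We may therefore apply the renewal-reward theorem. Writing $r(i,q)=(1+h_i(q))e^{u_{i,q}}$ for $q\ge1$, we obtain

$$\sum_{i=n_0}^N\sum_{q=1}^{K-i}\Big[\nu(i,q-1)u_{i,q}-(1+h_i(q))\nu(i,q)(e^{u_{i,q}}-1)\Big]+R\le\varepsilon P_N+P_b+\mathrm P(X\le n_0).$$

The numbers $u_{i,q}$ are arbitrary. Since $u\ge1-e^{-u}$, for $x,y\ge0$ we have

$$\sup_u\,[xu-y(e^u-1)]\ge(\sqrt x-\sqrt y)^2.$$

This gives all terms of $D$ with $q\le K-i$. The remaining nonzero terms are $\xi_{i,K-i+1}^2=\nu(i,K-i)$, whose sum is at most $P_b$. ∎

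**Remark.** The coefficient of $P_N$ in (6) is only $\varepsilon$. This will allow us to absorb that term.

### 5.4 Derivation of the Boundary Estimates

Give each blocked job an imaginary server, on which it immediately starts a service drawn from $G$. Let $Y$ be the number of such jobs in progress. They do not affect the real system.

**Lemma 3.** *For every $G$, the following hold.*

*(a) If $2\le d\le2\rho$ and $y\in\mathbb R$, then $\mathrm E(X+Y-\rho-d-y)^+\le\mathrm E(Q-y)^++\rho e^{-d^2/(4\rho)}$.*

*(b) If $d\ge0$, then $\mathrm P(X+Y\le\rho-d)\le e^{-d^2/(2\rho)}$.*

*(c) If $n\ge0$ is an integer, then $\mathrm P(Y>n)\le\rho\,\mathrm P(X=K,\,Y\ge n)$.*

*Proof.* Consider the stationary system on the whole time axis, observed at time 0. Job $l$ arrives at $a_l$, starts service at $e_l$ and has service time $\sigma_l$. For a blocked job, $e_l=a_l$.

(a) Let $\eta=d/(2\rho)\le1$. Define $\varphi(u)=\log(1+(e^\eta-1)\bar G(u))$ for $u\ge0$, and $\varphi(u)=0$ for $u<0$. There is a probability measure $H$ on $(0,\infty)$ with $H((u,\infty))=\varphi(u)/\eta$ for $u\ge0$. Put

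$$\bar Q=\int Q(-u)\,H(du),\qquad Z=X+Y-\bar Q.$$

Job $l$ waits during $[a_l,e_l)$. If $a_l\le0$, its contribution to $\eta\bar Q$ is therefore $\eta\mathbf 1\{e_l>0\}+\varphi(-e_l)-\varphi(-a_l)$. Hence

$$\eta Z=\sum_{a_l\le0}\Big[\eta\mathbf 1\{e_l\le0<e_l+\sigma_l\}-\varphi(-e_l)+\varphi(-a_l)\Big].\tag{7}$$

The sum converges absolutely, since $X+Y<\infty$ and $\bar Q\le K$.

Restrict (7) to arrivals in $(-t,0]$. Condition on the history up to $-t$, on the service times of earlier arrivals, on all arrival times, and on a Poisson random measure that drives the setups. By FCFS, $e_l$ is then determined by the service times of the jobs that arrived before $l$. Given those, the variable

$$\exp\big(\eta\mathbf 1\{e_l\le0<e_l+\sigma_l\}-\varphi(-e_l)\big)$$

has mean 1. Integrate out the service times from the last job to the first. The exponential moment of the restricted sum is then

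$$\mathrm E\exp\sum_{-t<a_l\le0}\varphi(-a_l)=\exp\int_0^t(e^{\varphi(u)}-1)\,du\le e^{\rho(e^\eta-1)}.$$

Fatou's lemma gives the same bound for $\mathrm Ee^{\eta Z}$. Since $e^\eta-1-\eta\le\eta^2$,

$$\mathrm E(Z-\rho-d)^+\le\eta^{-1}e^{\rho\eta^2-\eta d}\le\rho e^{-d^2/(4\rho)}.$$

Finally, $\mathrm E(\bar Q-y)^+\le\mathrm E(Q-y)^+$ by Jensen's inequality and stationarity. Adding the two bounds proves (a).

(b) Since $e_l\ge a_l$, the sum $X+Y$ is at least the number of jobs with $a_l\le0<a_l+\sigma_l$. That number is Poisson with mean $\rho$, and the usual lower tail bound applies.

(c) Mark each blocked job that finds $Y\ge n$ on arrival. Marked jobs arrive at rate $\mathrm P(X=K,Y\ge n)$ and stay for mean time $\rho$. At most $n$ unmarked blocked jobs can be present together, because the latest of them found all the others. Thus $Y>n$ implies that a marked job is present. Little's law gives the claim. ∎

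From now on, $c>0$ depends only on $\delta$ and may decrease from line to line. When $\Gamma\ge C\log\beta$, enlarging $C$ absorbs any fixed power of $\beta$ into $e^{-c\Gamma}$. We always have $\beta\ge\rho\ge\Gamma\ge C\log2$, so these three quantities may be assumed large.

**Lemma 4.** *Assume (2), with any $n_0\le N$. Let $\Gamma$ be any number with $C\log\beta\le\Gamma\le\min\{\rho,(N-\rho)^2/\beta\}$, where $C=C(\delta)$ is large enough. Then $P_b\le e^{-c\Gamma}$ for every $G$.*

*Proof.* Put $v(x)=\mathrm P(X=K,Y\ge x)$, so that $P_b=v(0)$. We bound $v(x)$ by its value at a larger argument.

Let $\Delta=\delta\sqrt{\Gamma\rho}$ and $\gamma=\delta^2/1280$. Then $\Delta\le\min(\delta\rho,N-\rho)$. For $0\le x\le4\rho$, set

$$d=\gamma(\Delta+x),\qquad M=(\Delta+x)/2,\qquad j=\rho+d+1-x.$$

For large $C$, we have $2\le d\le2\rho$, $d+1\le M$ and $j\le3\rho/2$. Also $j<0$ if $x\ge2\rho$. Lemma 3(a) with $y=K-j$, together with $Q\le K$, gives

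$$v(x)\le\rho e^{-d^2/(4\rho)}+j^+\,\mathrm P(Q>K-j).\tag{8}$$

Suppose that $j>0$. Then $M\le2\beta$, $N-j\ge M$ and $K-j\ge\delta\beta/2$.

An *excursion* is a maximal interval on which $Q>0$. It begins with an arrival that finds $X=B$. During an excursion, $B$ changes only by increasing at setups. Note that $Q>K-j$ forces $B<j$.

While $B<j$, the setup rate is at least $\varepsilon\min(Q,M)$. Let $n$ be the number of setups so far in the excursion, and put

$$V=2^{-n}\prod_{l=1}^{Q-1}\Big(1+\tfrac12\varepsilon\min(l,M)\Big).$$

Arrivals give $V$ a drift of at most $\frac12\varepsilon\min(Q,M)V$. Setups give it a drift of at most the negative of this amount, and handovers do not increase it. So $V$, stopped when the excursion ends or $B\ge j$, is a supermartingale starting at 1.

When $Q>K-j$, the product has at least $\delta\beta/8$ factors with $l\ge\delta\beta/4$. Each is at least $1+\delta M/(16\beta)\ge2^{\delta M/(16\beta)}$. The product is thus at least $2^{\delta^2M/128}=2^{5d}$.

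An excursion starting with $B\ge j-4d$ can reach $Q>K-j$ only with $n<4d$, and then $V\ge2^d$. By the maximal inequality, this has probability at most $2^{-d}$.

Once any excursion has reached $Q>K-j$, its expected remaining time with $B<j$ is at most $(j+1)\beta$. Indeed, setups occur at rate at least $\varepsilon$ during that time. Excursions start at rate at most 1, and those with $B<j-4d$ start at rate at most $\mathrm P(X<j-4d)$. Therefore

$$\mathrm P(Q>K-j)\le(j+1)\beta\,\big[2^{-d}+\mathrm P(X<j-4d)\big].\tag{9}$$

If $X<j-4d$ and $X+Y>\rho-d$, then $Y>x+2d-1\ge x+d+1$. Parts (b) and (c) of Lemma 3 give

$$\mathrm P(X<j-4d)\le e^{-d^2/(2\rho)}+\rho\,v(x+d).\tag{10}$$

Combining (8)–(10), for large $\beta$,

$$v(x)\le\beta^5\big[e^{-d^2/(4\rho)}+v(x+d)\mathbf 1\{x<2\rho\}\big].$$

Iterate from $x=0$ until $x\ge2\rho$. At step $l\ge0$ we have $d=\gamma(1+\gamma)^l\Delta$, so $d^2\ge\gamma^2\delta^2\Gamma\rho(1+2\gamma l)$. Hence, for large $C$,

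$$P_b\le\sum_{l\ge0}\beta^{5(l+1)}\exp\big(-\gamma^2\delta^2\Gamma(1+2\gamma l)/4\big)\le e^{-c\Gamma}.\qquad∎$$

Next we show that $D+R$ controls long queues, provided that enough instances remain available.

**Lemma 5.** *Let $m$ be an integer with $\sqrt\beta\le m\le\beta$. Then*

$$U:=\mathrm E[Q;\,Q\ge3m,\ B\le N-m]\le8\beta\,2^{-m^2/\beta}+\frac{26\beta^2}{m}(D+R).$$

*Proof.* Put $\tau=\varepsilon m$, so that $\tau\le1\le\tau m$. Fix $i$ with $n_0\le i\le N-m$. Write

$$x_q=\sqrt{\nu(i,q)},\qquad \xi_q=\xi_{i,q},\qquad D_i=\sum_{q\ge1}\xi_q^2,\qquad A_i=\sum_{q\ge2m}x_q^2.$$

For $q>m$ we have $h_i(q)\ge\tau$. Thus $x_q\le\kappa(x_{q-1}+|\xi_q|)$ with $\kappa=(1+\tau)^{-1/2}$. Iterating and applying Young's convolution inequality gives

$$\sqrt{A_i}\le\frac{\kappa^mx_m}{\sqrt{1-\kappa^2}}+\frac{\kappa}{1-\kappa}\sqrt{D_i}.$$

Now $\kappa^{2m}\le2^{-\tau m}$, $1-\kappa^2\ge\tau/2$ and $1/\kappa-1\ge(\sqrt2-1)\tau$. Therefore

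$$A_i\le\frac4\tau\,2^{-\tau m}\nu(i,m)+\frac{12}{\tau^2}D_i.\tag{11}$$

Choose $l\in[2m,3m-1]$ with $x_l^2\le A_i/m\le\tau A_i$. Sum the identity

$$h_i(q)x_q^2=x_{q-1}^2-x_q^2+2x_{q-1}\xi_q+\xi_q^2$$

over $q>l$. By the Cauchy–Schwarz inequality and (11),

$$\sum_{q\ge3m}h_i(q)\nu(i,q)\le\tau A_i+2\sqrt{A_iD_i}+D_i\le2\tau A_i+\frac{2D_i}\tau\le8\cdot2^{-\tau m}\nu(i,m)+\frac{26D_i}\tau .$$

On the event $\{X>N,\ B\le N-m\}$ we have $\theta\ge\tau$, and so

$$\theta\log\Big(1+\frac\varepsilon{1+\theta}\Big)\ge\frac{\varepsilon\theta}{1+\theta+\varepsilon}\ge\frac{\varepsilon\tau}3.$$

It follows that $\mathrm E[(X-N)^+;B\le N-m]\le3\beta R/\tau$. Since $q\le\beta h_i(q)+(i+q-N)^+$, summing over $i$ completes the proof. ∎

### 5.5 Proof of Theorem 1

**Blocking and legacy capacity.** Since $\Gamma\le\rho$, Lemma 4 gives $P_b\le e^{-c\Gamma}$. Lemma 3(b), and Lemma 3(c) with $n=0$, give

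$$\mathrm P(X\le n_0)\le e^{-\Gamma/2}+\rho P_b.$$

Hence $\Lambda:=2P_b+\mathrm P(X\le n_0)\le e^{-c\Gamma}$.

**Shortage of instances.** Take $m=\lfloor\sqrt{\Gamma\beta}/8\rfloor$ and $z=N-7m$. For large $C$, we have $m\le\beta$ and $m^2/\beta\ge\Gamma/100\ge104$. Also $z\ge\rho+\sqrt{\Gamma\rho}/8$. Lemma 3(a) with $d=\sqrt{\Gamma\rho}/8$ and $y=3m$ gives

$$\mathrm E\big[(X-z-3m)^+-(Q-3m)^+\big]\le\zeta:=\rho e^{-\Gamma/256}.$$

The expression in brackets is nonnegative if $B\ge z$, and it is at least $m$ if $B>N-3m$. If $B<z$, it is at least $-(Q-3m)^+$. Thus

$$m\,\mathrm P(B>N-3m)\le\zeta+U.$$

If $X>N$ and $B\le N-3m$, then $Q>3m$. This event has probability at most $U/(3m)$. By Lemmas 5 and 2,

$$P_N\le\frac{\zeta+2U}m\le\zeta+16\beta\,2^{-m^2/\beta}+\frac{52\beta}{m^2}\,(P_N+\beta\Lambda).$$

The coefficient $52\beta/m^2$ is at most $1/2$. We conclude that $P_N\le e^{-c\Gamma}$, and then $D\le e^{-c\Gamma}$ by (6).

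**Queue length distribution.** Let $p_q=\mathrm P(B\ge n_0,Q=q)$ and $f_q=p_q-p_{q-1}/(1+\varepsilon q)$. We have $h_i(q)\le\varepsilon q$, with equality unless $i+q>N$. Moreover,

$$(1+h_i(q))\nu(i,q)-\nu(i,q-1)=2\xi_{i,q}\sqrt{\nu(i,q-1)}+\xi_{i,q}^2.$$

Summing and using the Cauchy–Schwarz inequality gives $\sum_{q\ge1}|f_q|\le2\sqrt D+D+P_N$.

Solving the recursion for $p_q$ yields

$$p_q=p_0\,\omega(q)+\sum_{l=1}^qf_l\,\frac{\omega(q)}{\omega(l)},\qquad\text{where}\quad\sum_{q\ge l}\frac{\omega(q)}{\omega(l)}\le1+\beta.$$

So the $\ell^1$ distance from the law of $Q$ to a multiple of $g$ is at most

$$(1+\beta)(2\sqrt D+D+P_N)+\mathrm P(X<n_0).$$

Replacing that multiple by $g$ at most doubles the distance. This proves (3).

**Cost metrics.** Since $Q\le K$,

$$|\mathrm EQ-\ell(\beta)|\le K\,d_{TV}(\mathrm{Law}(Q),g)+\sum_{q>K}q\,g(q).$$

The last sum equals $\beta g(K)$, which is at most $\beta e^{-c\beta}$ because $K\ge\delta\beta$. Also $|\lambda W_q-\mathrm EQ|\le2KP_b$. Little's law gives $\mathrm EB=\rho(1-P_b)$, so

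$$S=\rho(1-P_b)-n_0+\mathrm E(n_0-X)^++\mathrm EQ-\mathrm E(X-N)^+.$$

Now (4) follows from (3). ∎

**Summary of the derivation.** Time reversal removes $G$ from the problem, at the price of three boundary probabilities. Lemmas 3 and 4 bound two of them directly. The third is bounded by at most half of itself plus small terms.

## 6 Impacts of the System Parameters

### 6.1 Impacts of arrival rate, $\lambda$, and number of instances, $k$

**Corollary 3.** *Fix $\alpha\le\mu$. Let $\lambda\to\infty$ with $\limsup n_0/\rho<1<\liminf N/\rho$ and $N\le K=O(\rho)$. Then, for some $c'>0$ and uniformly over all $G$ with mean $1/\mu$,*

$$W_q=\frac{\ell(\lambda/\alpha)}\lambda+O(e^{-c'\lambda}),\qquad S=\rho-n_0+\ell(\lambda/\alpha)+O(e^{-c'\lambda}),$$

*and $d_{TV}(\mathrm{Law}(Q),g)=O(e^{-c'\lambda})$. In particular, $W_q\sim\sqrt{2/(\pi\alpha\lambda)}$.*

*Proof.* Condition (2) eventually holds with a fixed $\delta$, and $\Gamma$ is of order $\lambda$. Apply Theorem 1 and (1). ∎

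**Remark.** The approximations in (4) do not contain $k$. Under the other hypotheses of Theorem 1, once $k$ exceeds $\rho-n_0$ by a large multiple of $\sqrt{\beta\log\beta}$, further instances change either metric only within the stated error. This sufficient value of $k$ is the same for every $G$.

### 6.2 Impacts of the scale-out rule

In the unconstrained system, the cost is $S=\rho+\mathrm Es_Q$. The second term is the cost of instances in setup.

**Corollary 4.** *In the unconstrained system, for every $G$ and every rule $(s_q)$ as in Section 5.1,*

$$(2\lambda W_q+1)(S-\rho)\ge\beta.$$

*As $\beta\to\infty$, the left side is asymptotic to $4\beta/\pi$ for DASA, and to $\beta$ for suitable threshold rules.*

*Proof.* By Theorem 2, $\varepsilon s_qg_s(q)=g_s(q-1)-g_s(q)$. Hence $S-\rho=\beta g_s(0)$.

Adding an independent uniform variable on $(0,1)$ to $Q$ gives a density on $(0,\infty)$ bounded by $g_s(0)$. Its mean is at least $1/(2g_s(0))$. Thus $2\mathrm EQ+1\ge1/g_s(0)$, which proves the inequality.

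For DASA, $\mathrm EQ=S-\rho=\ell(\beta)$, and (1) applies.

Finally, take an integer $y\ge1$, with $s_q=1$ for $1\le q<y$ and $s_q=s$ for $q\ge y$. In the limit $s\to\infty$, we have $2\mathrm EQ+1\le y$ and $g_s(0)\le(1+\varepsilon)^y/y$. Any $y=o(\beta)$, with $s$ large enough, gives the last claim. ∎

### 6.3 Impacts of legacy equipment capacity, $n_0$

The next result shows that the observation in [1] does not extend to all loads and distributions. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** *Fix $\alpha\le\mu$ and $b\in\mathbb R$. Let $\lambda\to\infty$ with $n_0=\lfloor\rho+b\sqrt\rho\rfloor$ and $N=K=\lceil\rho+\beta\rceil$. There are two-phase hyperexponential distributions $G_\lambda$ with mean $1/\mu$ such that*

$$\liminf d_{TV}\big(\mathrm{Law}_{G_\lambda}(Q),\mathrm{Law}_{\exp}(Q)\big)>0,$$

*where $\exp$ denotes exponential service with the same mean. If $b>0$, then also*

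$$\liminf\frac{W_q(G_\lambda)}{W_q(\exp)}\ge b\,(1-\Phi(b))\sqrt{\frac{2\mu}{\pi\alpha}}.$$

*Proof.* **Hyperexponential service.** First fix $\rho$. With probability $p$, let a service be *long*, and exponential with mean $(\rho-p(1-p))/p$. Otherwise let it be *short*, and exponential with mean $p$. The type is drawn when service starts. This gives a finite Markov chain.

Let $p\to0$ along a sequence on which its stationary law converges. By Little's law, a short service is in progress with probability $O(p)$. Let $\nu^0(i,q)$ be the limiting law of $(B,Q)$, and let $\nu^0_i$ be its first marginal.

Consider a state with $q\ge1$ and no short service. Its inflow from events other than arrivals is $O(p)$. Its balance equation therefore gives

$$(\mathbf 1\{i+q<K\}+\varepsilon q)\,\nu^0(i,q)=\nu^0(i,q-1),\qquad i\ge n_0,\ 1\le q\le K-i.\tag{12}$$

Let $J$ be the number of long services in progress. It changes at rate $O(p)$, and $Q\le K$. So the rates of admissions and of service starts while $J=i$ differ by $O(p)$. Equate the rates at which $J$ moves from $i$ to $i+1$ and back, divide by $p$, and pass to the limit. This gives

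$$(i+1)\nu^0_{i+1}=\rho\,\big(\nu^0_i-\nu^0(i,K-i)\big),\qquad 0\le i<N.\tag{13}$$

Now let $\rho\to\infty$, and let $\pi_i=e^{-\rho}\rho^i/i!$. For $n_0\le i\le\rho+\beta/2$, equation (12) shows that $\nu^0(i,K-i)/\nu^0_i$ is exponentially small. It also shows that the conditional law of $Q$ is within $o(1)$ of $g$, uniformly in these $i$. For $i<n_0$, we have $Q=0$.

By (13), $\nu_i^0/\pi_i$ is nonincreasing, and it is constant up to a factor $1+o(1)$ on $i\le\rho+\beta/2$. So $(\nu^0_i)$ is within $o(1)$ of $(\pi_i)$ in total variation. Choosing $p$ small enough for each $\lambda$, we obtain $G_\lambda$ with

$$d_{TV}\big(\mathrm{Law}_{G_\lambda}(Q),\ \Phi(b)\mathbf 1_{\{0\}}+(1-\Phi(b))g\big)\to0.\tag{14}$$

**Exponential service.** Suppose, for a contradiction, that (14) also holds for exponential service along a subsequence. Put $r_j=\mathrm P(X=j)/\pi_j$. Level crossing gives $\mathrm E[B;X=j+1]=\rho\,\mathrm P(X=j)$ for $j<K$. Equivalently,

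$$\mathrm E[Q;X=j+1]=\rho\,\pi_j\,(r_{j+1}-r_j).\tag{15}$$

Hence $r_j$ is nondecreasing on $[0,K]$ and constant on $[0,n_0]$.

By assumption, $Q/\sqrt\rho$ is tight. Since $Q\le K=O(\rho)$, the setup rate $\varepsilon\mathrm EQ$ tends to zero. By level crossing for $B$, this rate equals $\mathrm E[B/\rho;\,B>n_0,Q=0]$. Thus $\mathrm P(B>n_0,Q=0)\to0$, and

$$\mathrm P(X\le n_0)=\mathrm P(Q=0)-o(1)\to\Phi(b).$$

It follows that $r_0\to1$.

Fix $a>0$ and let $j_a=\lceil\rho+a\sqrt\rho\rceil$. Since $\sum_{j\le K}r_j\pi_j=1$ and $r_j$ is nondecreasing, $r_{j_a}\to1$ as well. We have $\max_j\pi_j=O(\rho^{-1/2})$, so summing (15) gives

$$\mathrm E[Q;X\le j_a]=o(\sqrt\rho).$$

Also $\mathrm P(X\le j_a)\to\Phi(a)$. As $a$ is arbitrary, $Q/\sqrt\rho\to0$ in probability. This contradicts (14), because $g$ has a half-normal limit on that scale. The first claim follows.

**Mean delay.** Let $b>0$. With exponential service, $Q>0$ implies a completion rate of at least $n_0/\rho$. Level crossing gives $(n_0/\rho)\mathrm P(Q=q)\le\mathrm P(Q=q-1)$. Multiplying by $q$ and summing,

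$$\mathrm EQ\le\frac{\rho}{n_0-\rho}\sim\frac{\sqrt\rho}b.$$

Lemma 4, with $\delta=1$ and $\Gamma=\rho$, shows that $P_b\to0$. For $G_\lambda$, relation (14) and Fatou's lemma give

$$\liminf\mathrm EQ/\sqrt\beta\ge(1-\Phi(b))\sqrt{2/\pi}.$$

Since $\beta/\rho=\mu/\alpha$, the second claim follows. ∎

**Remark.** With $b=1$ and slow setups, the exponential model can underestimate the delay by an arbitrarily large factor.

## 7 Conclusions

We studied DASA with Poisson arrivals, exponential setups and arbitrary finite-mean service times. Under the load and capacity margins of Theorem 1, one explicit distribution describes the queue for every service time distribution, with an exponentially small error. The description is exact in the unconstrained system, and insensitivity fails in a square-root window around the legacy capacity.

The results have limits. The constants in Theorem 1 are large, so the theorem does not certify the particular numerical examples in [1], where $K=250$ and $\mu/\alpha=200$. It does not cover overload or setups that are faster than services on average. We also do not know whether the logarithm in the margins can be removed, or whether the buffer condition can be weakened to $K-\rho\ge C\sqrt{\beta\log\beta}$.

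## References

[1] Y. Ren, T. Phung-Duc and J.-C. Chen, "Design and analysis of Dynamic Auto Scaling Algorithm (DASA) for virtual EPC (vEPC) in 5G networks," arXiv:1604.05803.

[2] V. Gupta, M. Harchol-Balter, J. G. Dai and B. Zwart, "On the inapproximability of M/G/K: why two moments of job size distribution are not enough," *Queueing Systems*, vol. 64, 2010.

[3] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[4] P. Whittle, "Partial balance and insensitivity," *J. Appl. Probab.*, vol. 22, 1985.

[5] S. Zachary, "A note on insensitivity in stochastic networks," *J. Appl. Probab.*, vol. 44, 2007.

[6] A. Gandhi, M. Harchol-Balter and I. Adan, "Server farms with setup costs," *Performance Evaluation*, vol. 67, pp. 1123–1138, 2010.

[7] N. Carlsson and D. Eager, "Quantifying the performance gap for simple versus optimal dynamic server allocation policies," arXiv:2507.19667.

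[8] A. Gandhi, S. Doroudi, M. Harchol-Balter and A. Scheller-Wolf, "Exact analysis of the M/M/k/setup class of Markov chains via recursive renewal reward," in *Proc. ACM SIGMETRICS*, 2013.

[9] T. Phung-Duc, "Exact solutions for M/M/c/Setup queues," arXiv:1406.3084.

[10] I. Mitrani, "Managing performance and power consumption in a server farm," *Ann. Oper. Res.*, vol. 202, 2013.

[11] J. Williams, W. Wang and M. Harchol-Balter, "An upper bound on the M/M/k queue with deterministic setup times," arXiv:2512.16854.

[12] A. Gandhi and M. Harchol-Balter, "M/G/k with staggered setup," *Oper. Res. Lett.*, vol. 41, pp. 317–320, 2013.

[13] Y. Hong and Z. Scully, "Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times," *Performance Evaluation*, vol. 163, 102377, 2024.

[14] D. Mukherjee, S. Dhara, S. Borst and J. S. H. van Leeuwaarden, "Optimal service elasticity in large-scale distributed systems," arXiv:1703.08373.

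[15] D. A. Goldberg, "On the steady-state probability of delay and large negative deviations for the GI/GI/n queue in the Halfin-Whitt regime," arXiv:1307.0241.

[16] Y. Li and D. A. Goldberg, "Simple and explicit bounds for multi-server queues with $1/(1-\rho)$ scaling," arXiv:1706.04628.

[17] J. L. Lebowitz and H. Spohn, "A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics," *J. Stat. Phys.*, vol. 95, 1999.

[18] M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, "Nonlinear diffusion limit for a system with nearest neighbor interactions," *Comm. Math. Phys.*, vol. 118, 1988.

[19] J. Reed, "The G/GI/N queue in the Halfin–Whitt regime," *Ann. Appl. Probab.*, vol. 19, 2009.

[20] A. M. Garsia, "A simple proof of E. Hopf's maximal ergodic theorem," *J. Math. Mech.*, vol. 14, 1965.
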